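# Learning the Optimal Policy Efficiently via Adaptive Retargeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a policy class contains an optimal policy, the training population can be reweighted without changing the answer. Kallus (2021a) chose the weights that minimize the worst-case variance of the training objective. It remained open how efficiently the policy itself can be learned, and whether weights can adapt to the unknown outcome means. We answer both questions for bounded outcomes, measuring efficiency by the exponential rate at which the probability of returning a bad policy decays. We first find, in closed form, the weights and reference policy that best expose a given policy as suboptimal. In the limit of small gaps relative to noise, they determine the best rate of any consistent learner. We then give a learner that attains half of that rate, for any number of actions and any class of finite Natarajan dimension. It is not given the propensities, means or variances, and needs neither smoothness nor uniform overlap. The fraction one half cannot be improved. Variance-optimal retargeting, even with exact nuisances, can be worse by an arbitrarily large factor.

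*Keywords:* individualized treatment regimes, overlap, Bahadur efficiency, empirical likelihood.

## 1 Introduction

Individualized treatment rules are often learned from records of past decisions, in which some actions were rarely tried on some kinds of individuals. Value estimates are then noisy, and so is the policy that maximizes them. Retargeting (Kallus, 2021a) exploits the fact that a policy that is best in every context is best on every population. If the class contains such a policy, we may train on whichever population is most informative.

The main result of Kallus (2021a, Lemmas 3.3 and 3.4) identifies the weights and reference policy that minimize a uniform bound on the variance of the objective. That optimality concerns a surrogate criterion, and it holds only among reweighted objectives. Section 5.3 of that paper asks for the efficiency of learning the policy itself. Li, Li and Luedtke (2021) observed that variance-optimal weights can flatten the objective and thereby hurt. The rejoinder (Kallus, 2021b) found no implementable method that adapts to this curvature.

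In this paper we study the probability of learning a bad policy, and we compete against all learners. To each policy $\pi$ we attach a number $I(\pi)$, the largest squared signal-to-noise ratio that any retargeting produces against it. Consider gaps that are small relative to the outcome variances. Then no consistent learner can avoid $\pi$ with an error probability decaying faster than about $e^{-nI(\pi)/2}$, and an oracle attains this rate (Lemma 2.3). Our main result is a single learner that attains about $e^{-nI(\pi)/4}$ for all policies and all well-specified distributions (Theorem 3.1, which also covers large gaps). The constant $1/4$ is optimal (Theorem 3.3). The same learner has a regret guarantee on every population at once, and it can be layered over an existing method while keeping that method's rates in probability.

### 1.1 Problem set up

We observe $n$ independent draws of $(X,A,Y)\sim\mathbb P$, with $A\in\mathcal A=\{1,\dots,m\}$ and $m\ge2$. Outcomes lie in $[0,1]$, and the $\sigma$-field of the covariate space $\mathcal X$ is countably generated. Treatment is unconfounded, so the mean potential outcome is $\mu(a\mid x)=\mathbb E[Y\mid A=a,X=x]$. Let $\sigma^2(a\mid x)$ be the corresponding variance, $\phi(a\mid x)$ the propensity, and $P_x$ the law of $(A,Y)$ given $X=x$. When the context is fixed we write $\mu_a,\sigma_a^2,\phi_a$, and
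$$p_a=\phi_a/\sigma_a^2,\qquad \Delta_a=\max_{a'}\mu_{a'}-\mu_a .$$
We assume $\phi_a,\sigma_a^2>0$, with no uniform lower bound. Theorem 3.1 does not need even this.

The class $\Pi_0$ consists of deterministic policies $\pi:\mathcal X\to\mathcal A$, and $\pi(a\mid x)=\mathbb I[\pi(x)=a]$. We make two assumptions on it.

1. It is *well specified*: it contains some $\pi^*$ in the set $\Pi^*$ of policies with $\Delta_{\pi(X)}=0$ almost surely.
2. The number $G(N)$ of action patterns it can produce on $N$ points grows at most polynomially. This holds if its Natarajan dimension is finite (Natarajan, 1989).

As usual, suprema over policies are assumed measurable. The regret on the population reweighted by $w\ge0$ is $\operatorname{Reg}(\pi;w)=\mathbb E[w(X)\Delta_{\pi(X)}]$. The *exponent* of a sequence of events is
$$\mathcal E(E_n)=\liminf_{n\to\infty}-\tfrac1n\log\mathbb P(E_n).$$
Doubling the exponent of an error asymptotically halves the sample size needed to make that error rare.

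### 1.2 Related Literature

**Retargeting.** With two actions, the weights of Kallus (2021a) are the overlap weights of Crump et al. (2009). The work closest to ours is Li, Li and Luedtke (2021). Among other proposals, they multiply the variance-optimal weights by the range of the conditional means, and they study a cross-fitted version by simulation. With two actions, our oracle weights agree with theirs wherever the policy errs. Bennett and Kallus (2020) obtain efficiency for the regular parameter defined by a smooth surrogate loss.

**Policy learning on a fixed population.** Regret bounds are given by Kitagawa and Tetenov (2018), Luedtke and Chambaz (2020) and Athey and Wager (2021), and without uniform overlap by Jin et al. (2022). Molitor (2026) identifies the best policy sequentially, and Wang (2026) finds the optimal exponent for sequentially certifying an improvement. These works compare policy values on a given population, so they do not address the choice of weights.

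**Error exponents.** Our criterion and the change-of-measure argument go back to Bahadur (1960). Large deviations were applied to selection by Glynn and Juneja (2004) and to treatment rules by Otsu (2008). Asking what fraction of an oracle exponent is universally attainable follows Feder and Merhav (2002). Our impossibility proof is in the style of Degenne (2023). The learner uses empirical likelihood (Owen, 2001), and its analysis uses the one-dimensional projection of Honda and Takemura (2010), the method of types (Hoeffding, 1965) and a large ghost sample (Devroye, 1982). The new ingredient is Lemma 3.2, which gives the sharp constant.

## 2 Retargeting and the Efficiency of Learning a Policy

For weights $w$ and a reference $\rho$, Kallus (2021a) considers the score
$$\psi=w(X)\sum_{a}\big(\pi(a\mid X)-\rho(a\mid X)\big)\Big(\mu(a\mid X)+\frac{\mathbb I[A=a]}{\phi(a\mid X)}\big(Y-\mu(a\mid X)\big)\Big).$$
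Let $R(\pi;w,\rho)$ be its mean and $\tilde R_n(\pi;w,\rho)$ its sample mean. We call maximizing $\tilde R_n$ over $\Pi_0$ *ordinary retargeting*. The expected conditional variance of $\psi$, and its worst case over all policies, are
$$\Omega_\pi(w,\rho)=\mathbb E\Big[w^2(X)\sum_a\frac{(\pi(a\mid X)-\rho(a\mid X))^2}{p_a}\Big],\qquad \Omega(w,\rho)=\sup_\pi\Omega_\pi(w,\rho).$$

### 2.1 One Retargeting for All Policies

We first record the minimizer of $\Omega$, because the multiple-action formula needs a correction.

**Lemma 2.1.** *At each $x$, let $\xi\ge0$ solve $\sum_a(1-\xi p_a)_+=2$, and set*
$$\rho_0(a\mid x)=\tfrac12(1-\xi p_a)_+,\qquad \kappa(x)=\sum_a p_a^{-1}(1-\xi^2p_a^2)_+ .$$
*Then $\min_\rho\Omega(w,\rho)=\Omega(w,\rho_0)=\frac14\mathbb E[w^2\kappa]$. If $\mathbb E[1/\kappa]<\infty$, then $w_0\propto1/\kappa$ minimizes this subject to $\mathbb Ew=1$.*

For $m=2$ this is Lemma 3.3 of Kallus (2021a). Lemma 3.4 there omits the positive part, which can matter when $m\ge4$, and has $\kappa=\sum_ap_a^{-1}+\xi/2$. For $m=3$ and $p_a\equiv p$, that expression gives $19/(6p)$, whereas the correct value is $8/(3p)$.

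### 2.2 The Optimal Retargeting for Each Policy

An optimal policy has $R(\pi;w,\rho)\ge0$ for all $w\ge0$ and all randomized policies $\rho$. Any such pair with $R<0$ therefore refutes $\pi$, and different policies may be refuted by different pairs.

For a law $P$ of $(A,Y)$, an action $b$ and a level $u\in[0,1]$, let
$$\delta_b(u)=(u-\mu_b)_+,\qquad \delta_a(u)=(\mu_a-u)_+\quad(a\ne b).$$
These are the shifts of the means needed to put $b$ at or above $u$ and every other action at or below it. Define
$$I(P,b)=\min_u\sum_ap_a\delta_a^2(u),\qquad I(\pi)=\mathbb E\,I(P_X,\pi(X)).$$

**Lemma 2.2.** *Suppose $I(\pi)<\infty$. For all $w\ge0$ and all randomized policies $\rho$,*
$$-R(\pi;w,\rho)\le\sqrt{I(\pi)\,\Omega_\pi(w,\rho)} .$$
*At each $x$, put $b=\pi(x)$, let $u$ solve $p_b(u-\mu_b)=\sum_{a\ne b}p_a(\mu_a-u)_+$, and set*
$$w_\pi(x)=p_b(u-\mu_b),\qquad \rho_\pi(a\mid x)=p_a(\mu_a-u)_+/w_\pi(x),$$
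*with $\rho_\pi=\pi$ where $w_\pi=0$. Then $-R(\pi;w_\pi,\rho_\pi)=\Omega_\pi(w_\pi,\rho_\pi)=I(\pi)$, so equality is attained.*

With two actions, $w_\pi=\Delta_b/(p_1^{-1}+p_2^{-1})$ and $I(P,b)=\Delta_b^2/(p_1^{-1}+p_2^{-1})$. With more actions, $\rho_\pi$ can put mass on suboptimal actions. A well-sampled action that beats $b$ refutes $\pi$ even if the best action is almost never observed.

### 2.3 The Efficiency Bound

We next show that $I$ limits all learners. We measure the gaps relative to the noise by
$$\eta(\pi)=\operatorname*{ess\,sup}\ \Delta_{\pi(X)}\big/\min_a\sigma^2(a\mid X).$$
Call a law $\mathbb Q$ an *alternative* if it has the same covariate distribution and propensities as $\mathbb P$.

**Lemma 2.3.** *Fix $\pi$ and write $\eta=\eta(\pi)$.*

*(i) Suppose a learner has $\mathbb Q(\hat\pi\in\mathcal S)\to1$ under every alternative for which $\pi(X)$ is almost surely the unique best action. If $\eta<1$, then*
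$$\mathcal E(\hat\pi\in\mathcal S)\le(1+\eta)I(\pi)/2.$$
*If $Y$ is binary, then $\mathcal E(\hat\pi\in\mathcal S)\le I(\pi)$ whatever the value of $\eta$.*

*(ii) Suppose $\eta\le1$, and build the score from the nuisances of $\mathbb P$. The event $\tilde R_n(\pi;w_\pi,\rho_\pi)\ge-n^{-1/3}$ has probability tending to one under every alternative for which $\pi$ is optimal. Under $\mathbb P$ its exponent is at least $I(\pi)/(2+2\eta)$.*

For finite $\Pi_0$, call a learner *consistent* if it returns an optimal policy with probability tending to one under every well-specified alternative. An oracle can discard the policies that fail the test in (ii) and run a consistent learner on the rest. Hence $\frac12\min_{\pi\in\Pi_0\setminus\Pi^*}I(\pi)$ is the best error exponent of consistent learners at $\mathbb P$, up to a factor $1+\max_\pi\eta(\pi)$ when that maximum is below one.

## 3 Adaptive Retargeting

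The oracle pair $(w_\pi,\rho_\pi)$ depends on $\mu$, which already determines the optimal policy. We now do without it.

### 3.1 The Learner and Its Exponent

Let $\mathcal K_b$ be the set of laws $Q$ of $(A,Y)$ under which $b$ could be best. That is, for some $t\in[0,1]$,
$$\mathbb E_Q[\mathbb I[A=b](Y-t)]\ \ge\ 0\ \ge\ \mathbb E_Q[\mathbb I[A=a](Y-t)]\qquad\text{for all }a\ne b.$$
For a law $F$, define the cost
$$\Phi(F,b)=\inf_{Q\in\mathcal K_b}\mathrm{KL}(F\|Q).$$
Averaging $F$ with its reflection under $Y\mapsto1-Y$ makes all means $1/2$, so $0\le\Phi\le\log2$.

Take nested finite partitions of $\mathcal X$ that together generate its $\sigma$-field, the $n$th having $k_n$ cells. Take integers $L_n\to\infty$ with $k_nL_n\log n=o(n)$, and tolerances $0\le\tau_n\to0$. Round the outcomes down to multiples of $1/L_n$. Let $\hat P_x$ be the empirical law of the action and rounded outcome in the cell containing $x$. *Adaptive retargeting* returns any $\hat\pi\in\Pi_0$ with
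$$\hat C_n(\hat\pi)\le\min_{\pi\in\Pi_0}\hat C_n(\pi)+\tau_n,\qquad \hat C_n(\pi)=\frac1n\sum_{i=1}^n\Phi(\hat P_{X_i},\pi(X_i)).\tag{1}$$

Like ordinary retargeting, this is one cost-sensitive classification problem. The cost of an action vanishes when its estimated gap does, so it is that gap times a data-driven weight. With two actions, (1) is thus the direct method on a reweighted sample. With more, the weight also depends on the action.

To state the guarantee, let $\ell(\delta,v)=\delta^2/(4v+2\delta)$, with $\ell(0,0)=0$, and put
$$J(P,b)=\min_u\sum_a\phi_a\,\ell(\delta_a(u),\sigma_a^2),\qquad J(\pi)=\mathbb E\,J(P_X,\pi(X)).$$
Terms with $\phi_a=0$ are zero, and $J\le1/2$. In both $I$ and $J$ the minimum is attained at some $u\in[\mu_b,\max_a\mu_a]$, where all $\delta_a(u)\le\Delta_b$. Therefore
$$\frac{I(\pi)}{4+2\eta(\pi)}\le J(\pi)\le\frac{I(\pi)}4.\tag{2}$$

**Theorem 3.1.** *For every $\mathbb P$ under which $\Pi_0$ is well specified and every $\mathcal S\subseteq\Pi_0$, adaptive retargeting satisfies*
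$$\mathcal E(\hat\pi\in\mathcal S)\ \ge\ \inf_{\pi\in\mathcal S}J(\pi).$$
*If the cells are single points and $Y$ is a multiple of $1/L_n$, then also, for every $\pi\in\Pi_0$,*
$$\mathbb P(\hat\pi=\pi)\le e^{n\tau_n}(n+1)^{k_nm(L_n+1)}(1-J(\pi))^n .$$

For finite $\Pi_0$ with $\eta=\max_\pi\eta(\pi)<1$, compare this with Lemma 2.3. No consistent learner, even one designed for $\mathbb P$, has an error exponent more than $(1+\eta)(2+\eta)$ times ours.

The theorem rests on a deterministic inequality.

**Lemma 3.2.** *Let $P\in\mathcal K_{a^*}$. For every finitely supported law $F$ and every action $b$,*
$$\mathrm{KL}(F\|P)+\Phi(F,b)-\Phi(F,a^*)\ \ge\ -\log(1-J(P,b)).$$

Data that make $b$ look as good as $a^*$ must therefore be far from the truth. The proof shifts the means of $P$ only halfway toward making $b$ best. At that midpoint $a^*$ is still best, which accounts for the subtracted term $\Phi(F,a^*)$ without loss in the constant.

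### 3.2 The Price of Adaptation

Call $\Pi_0$ *linked* if there are $\pi,\pi'\in\Pi_0$ and disjoint sets $D,D'$ of positive probability such that:

- $\pi\ne\pi'$ throughout $D\cup D'$;
- every policy in $\Pi_0$ differs from $\pi$ throughout $D$, or differs from $\pi'$ throughout $D'$.

If $X$ is atomless, every finite class whose members are not all almost surely equal is linked. To see this, split a set of positive probability on which all policies are constant and two of them differ. Threshold rules on an atomless scalar covariate are linked too, with $D,D'$ adjacent intervals.

**Theorem 3.3.** *Fix any covariate distribution, any positive propensities and any linked class, all known to the learner. For every learner, every $c>1$ and every $\eta_0>0$, there are a well-specified law with binary outcomes and $\sup_\pi\eta(\pi)\le\eta_0$, and a nonempty $\mathcal S\subseteq\Pi_0$, such that*
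$$\mathcal E(\hat\pi\in\mathcal S)<c\inf_{\pi\in\mathcal S}J(\pi).$$

Theorem 3.1 therefore cannot be improved by any constant factor. For small gaps, the worst-case cost of not knowing the outcome law is exactly a factor of two. Not knowing the propensities adds nothing to it.

### 3.3 Regret on Every Population

**Lemma 3.4.** *Let $B_w=\operatorname*{ess\,sup}\max_aw(X)/\phi(a\mid X)$. For every $w>0$, every $\rho$ and every $\epsilon>0$, adaptive retargeting satisfies*
$$\mathcal E\big(\operatorname{Reg}(\hat\pi;w)\ge\epsilon\big)\ge\frac{\epsilon^2}{16\,\Omega(w,\rho)+2B_w\epsilon}.$$
*In particular, if $\Pi_0$ is finite and $\gamma(w)=\min_{\pi\in\Pi_0\setminus\Pi^*}\operatorname{Reg}(\pi;w)$, then*
$$\mathcal E(\hat\pi\notin\Pi^*)\ge\sup_{w,\rho}\frac{\gamma^2(w)}{16\,\Omega(w,\rho)+2B_w\gamma(w)}.$$

Lemma 5.4 of Kallus (2021a) has a rate of the form $\min(\gamma_n^2(w),\alpha)/(32\,\Omega(w,\rho))$, where $\gamma_n$ is the sample gap and $\alpha$ is a constant. It applies to the one $w$ used in training, with true nuisances. Here the supremum over $w$ trades variance against curvature automatically. The first display also covers the original population, $w=1$.

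The tolerance in (1) lets us keep the guarantees of an existing method. Let $M(P)=(\mathbb E_P[\mathbb I[A=a]Y^r])_{a\in\mathcal A,\,r=0,1,2}$, and define the approximation error
$$e_n(x)=\big\|M(P_x)-\mathbb E[M(P_X)\mid X\text{ is in the cell of }x]\big\|_1 .$$
Martingale convergence gives $\mathbb Ee_n(X)\to0$ for every $\mathbb P$.

**Lemma 3.5.** *Suppose $\mathbb Ee_n(X)+1/L_n=o(\tau_n^2)$ and $k_nL_n\log n=o(n\tau_n)$. Let $\tilde\pi\in\Pi_0$ be any learner whose sample regret $\frac1n\sum_i\Delta_{\tilde\pi(X_i)}$ is $o_p(\tau_n^2)$. Then $\tilde\pi$ satisfies (1) with probability tending to one.*

With $\tau_n=1/\log n$, any polynomial rates suffice. We can then return $\tilde\pi$ when it satisfies (1), and a minimizer of $\hat C_n$ otherwise. This rule obeys Theorem 3.1 and has the same rates in probability and limit laws as $\tilde\pi$.

## 4 Examples

### 4.1 Unbounded Gains over Ordinary Retargeting

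Let $\Pi_0$ consist of "always 1" and "always 2." Let $Y=\mu(A\mid X)+S/4$, where $S$ is an independent uniform sign. We compare exponents of returning the wrong policy, and we give ordinary retargeting the true nuisances.

**Lemma 4.1.** *(i) Let $m=2$, $\phi\equiv1/2$, and $X$ be uniform on $k\ge2$ points. Let $\mu\equiv1/2$, except that $(\mu_1,\mu_2)=(3/4,1/4)$ at one point $x_0$. Adaptive retargeting has exponent at least $1/(12k)$ for every $x_0$. For every $w>0$, there is an $x_0$ for which ordinary retargeting has exponent at most $4/k^2$.*

*(ii) Let there be one context, with $\mu=(3/4,1/4,1/2)$ and $\phi=(s,\frac{1-s}2,\frac{1-s}2)$, where $0<s<1/3$. Adaptive retargeting has exponent at least $(1-s)/32$. Ordinary retargeting has exponent at most $6s$ for every $w>0$.*

Part (i) applies to all weights built from the covariate distribution, $\phi$ and $\sigma^2$, including $w_0$. Part (ii) shows that with three actions, even weights chosen with knowledge of $\mu$ can be arbitrarily inefficient if all policies must share them.

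### 4.2 Linear Policies

Let $m=2$ and $X=(T,Z)$, where $Z$ is a bounded vector and $T$ has conditional density $f(t\mid z)$. Let $\pi_\theta$ choose action 1 when $t>\theta^\top z$, and suppose $\pi_{\theta^*}$ is optimal. Assume the variances are bounded away from zero. Assume also that, uniformly in $z$ as $r=t-\theta^{*\top}z\to0$,
$$\mu_1-\mu_2=O(|r|),\qquad f(t\mid z)\frac{(\mu_1-\mu_2)^2}{p_1^{-1}+p_2^{-1}}=(g(z)+o(1))\,r^2,$$
with $g$ bounded. Put $H=\frac13\min_{\|v\|=1}\mathbb E[g(Z)|v^\top Z|^3]$.

**Lemma 4.2.** *As $\epsilon\to0$, adaptive retargeting has*
$$\mathcal E(\|\hat\theta-\theta^*\|>\epsilon)\ge(H/4-o(1))\,\epsilon^3.$$
*Suppose another estimator converges in probability to $\theta$ whenever $\pi_\theta(X)$ is almost surely the unique best action. Then its exponent for the same event is at most $(H/2+o(1))\,\epsilon^3$.*

Thus $H$ plays the role of the Fisher information for this non-regular parameter. No condition on $\eta$ is needed, because gaps are automatically small near the decision boundary.

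## 5 Discussion

### 5.1 What the Exponent Measures

For continuous covariates, Theorem 3.1 concerns each fixed distribution as $n\to\infty$. In high dimension the partitions may approximate the nuisances slowly, so the exponent may describe only very large samples. Lemma 3.5 is the reason to pair the method with a conventional learner. We make no empirical claims.

### 5.2 Large Gaps and Misspecification

Theorem 3.1 holds for gaps of any size, but the factor of two is exact only as $\eta\to0$. It is also a worst-case factor. A fixed weight that happens to suit the instance can beat adaptive retargeting, within the limit set by Lemma 2.3. For the smooth model of Section 4.2, we have not determined the best universally attainable constant between $H/4$ and $H/2$. Finally, our guarantees rely on correct specification. Without it, (1) need not approach the best policy in the class for the original population.

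## 6 Conclusion

Choosing the weights and reference policy separately for each candidate turns retargeting into an efficiency theory for the learned policy. For small gaps, the resulting quantity $I$ limits every consistent learner. Empirical likelihood costs recover half of the oracle exponent without knowledge of the nuisances, and no learner can guarantee a larger fraction.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *If $\mathbb Q(E_n)\ge1/2$ for infinitely many $n$, then $\mathcal E(E_n)\le\mathrm{KL}(\mathbb Q\|\mathbb P)$.*

*Proof.* Let $K=\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$ and $s>0$. By the law of large numbers, the log-likelihood ratio is at most $n(K+s)$ with $\mathbb Q$-probability tending to one. So $\mathbb P(E_n)\ge e^{-n(K+s)}/4$ infinitely often. ∎

**Lemma A.2.** *Let $P,Q$ be laws on $[0,1]$ with means $\mu,\nu$, and let $P$ have variance $v$. Let $u$ lie weakly between $\mu$ and $\nu$. There is a law $W$ on $[0,1]$ with mean $(\mu+u)/2$ such that, for all finitely supported $F$,*
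$$\mathrm{KL}(F\|P)+\mathrm{KL}(F\|Q)\ge\mathrm{KL}(F\|W)-\log\big(1-\ell(|\mu-u|,v)\big).$$

*Proof.* If $u=\mu$, take $W=P$. Otherwise, by reflection, assume $\nu\le u<\mu$. Put $\gamma=(\mu-u)/2$, $t=\mu-\gamma\in(0,1)$ and $g_\lambda(y)=1+\lambda(y-t)$. The function $h(\lambda)=\mathbb E_P[(Y-t)/g_\lambda]$ is continuous on $[0,1/t)$, with $h(0)=\gamma>0$. It satisfies
$$\mathbb E_P[1/g_\lambda]=1-\lambda h(\lambda),\qquad h(\lambda)=\gamma-\lambda\,\mathbb E_P[(Y-t)^2/g_\lambda].$$

Suppose $h$ has a zero $\lambda$. Then $dW=dP/g_\lambda$ is a probability law with mean $t$. Since $g_\lambda\ge1-\lambda t$, the second identity gives $\gamma(1-\lambda t)\le\lambda(v+\gamma^2)$. Hence $\lambda\ge\gamma/(v+\gamma\mu)\ge\gamma/(v+\gamma)$.

Suppose $h$ has no zero. Take $\lambda=1/t\ge1$, so that $g_\lambda(y)=y/t$. The first identity and Fatou's lemma give $\mathbb E_P[t/Y]\le1$. Let $W$ be $(t/y)\,dP$ plus the missing mass at $0$. Its mean is $t$.

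In both cases $dP=g_\lambda\,dW$ and $\lambda\gamma\ge\gamma^2/(v+\gamma)=\ell(2\gamma,v)$. Also $\mathbb E_Qg_\lambda\le1-\lambda\gamma$. We may assume the left side of the claim is finite. Then Jensen's inequality gives
$$\mathrm{KL}(F\|W)-\mathrm{KL}(F\|P)=\mathbb E_F\log g_\lambda\le\mathrm{KL}(F\|Q)+\log\mathbb E_Qg_\lambda ,$$
which proves the claim. ∎

For laws of $(A,Y)$, let $d(P,P')=\|M(P)-M(P')\|_1\le6$.

**Lemma A.3.** *Write $d=d(P,P')$.*

*(i) For every $b$, $|J(P,b)-J(P',b)|\le7d$.*

*(ii) If $P'\in\mathcal K_b$, there is $P''\in\mathcal K_b$ with $P\le(1+3\sqrt d)P''$ as measures.*

*Proof.* Let $d_a$ be the contribution of action $a$ to $d$.

(i) We have $\ell\le1/2$, $0\le\partial_\delta\ell\le1/2$ and $|\partial_v\ell|\le1$. Let $s_a$ denote the conditional second moment. For fixed $u$, the values of $\ell(\delta_a(u),\sigma_a^2)$ under the two laws then differ by at most $3(|\mu_a-\mu_a'|+|s_a-s_a'|)$. Moreover,
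$$\phi_a|\mu_a-\mu'_a|\le|\phi_a\mu_a-\phi'_a\mu'_a|+|\phi_a-\phi'_a|,$$
and likewise for $s_a$. So the $a$th summands in $J$ differ by at most $7d_a$. Sum over $a$ and minimize over $u$.

(ii) Put $s=\sqrt d$. If $s=0$, take $P''=P$. If $s\ge1/3$, average $P$ with its reflection. Otherwise, let $t$ witness $P'\in\mathcal K_b$, and let $t'$ be the point of $[s,1-s]$ nearest to $t$. The violations of the constraints by $P$ at level $t'$ are
$$v_a=\big(\mathbb E_P[\mathbb I[A=a](Y-t')]\big)_+\le d_a+\phi'_a(t-t')_+\quad(a\ne b),$$
$$v_b=\big(\mathbb E_P[\mathbb I[A=b](t'-Y)]\big)_+\le d_b+(t'-t)_+ .$$
Add mass $v_a/t'$ at $(a,0)$ for each $a\ne b$, and mass $v_b/(1-t')$ at $(b,1)$. Normalizing gives $P''\in\mathcal K_b$. We have $|t-t'|\le s$. If $t>t'$ then $t'\ge1/2$, and if $t<t'$ then $1-t'\ge1/2$. So the added mass is at most $d/s+2s=3s$. ∎

**Lemma A.4.** *Let $\mathcal R$ be a class of functions $\mathcal X\to[1/2,1]$ with at most $G(N)$ restrictions to any $N$ points, where $G$ grows polynomially. With $\bar r=\sup_{r\in\mathcal R}\mathbb Er(X)$,*
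$$\mathbb E\sup_{r\in\mathcal R}\prod_{i=1}^nr(X_i)\le e^{o(n)}\bar r^{\,n}.$$

*Proof.* Draw $N=n^2$ covariates, and write $\mathbb E_N$ for their empirical mean. Resample $n$ indices uniformly with replacement. The indices are distinct with probability at least $1/2$, and on that event the resample is an independent sample of size $n$. Bounding the supremum by a sum over restrictions, and averaging over the indices, gives
$$\mathbb E\sup_r\prod_{i=1}^nr(X_i)\le2G(N)\,\mathbb E\sup_r(\mathbb E_Nr)^n\le2G(N)\,\bar r^{\,n}\,\mathbb Ee^{2nU},$$
where $U=\sup_r|\mathbb E_Nr-\mathbb Er|$. Symmetrization and the maximal inequality for finitely many Rademacher sums give $\mathbb EU\le2\sqrt{2\log(2G(N))/N}$. Changing one point moves $U$ by at most $1/(2N)$, so the bounded-differences inequality gives $\mathbb Ee^{2n(U-\mathbb EU)}\le e^{1/8}$. Hence $2G(N)\mathbb Ee^{2nU}$ is at most polynomial in $n$. ∎

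## Appendix B: Omitted Proofs

*Proof of Lemma 2.1.* Let
$$F_b(\rho)=\sum_a\frac{(\mathbb I[a=b]-\rho_a)^2}{p_a}=\sum_a\frac{\rho_a^2}{p_a}+\frac{1-2\rho_b}{p_b}.$$
By convexity the worst policy is deterministic, so $\Omega=\mathbb E[w^2\max_bF_b(\rho)]$. Since $\rho_0$ is a probability vector,
$$\max_bF_b(\rho)\ge\sum_b\rho_{0,b}F_b(\rho)=\frac\kappa4+\sum_a\frac{(\rho_a-\rho_{0,a})^2}{p_a}.$$
At $\rho=\rho_0$ equality holds, because $(1-2\rho_{0,b})/p_b=\min(\xi,1/p_b)$ is maximal at every $b$ in the support of $\rho_0$. Finally, $(\mathbb Ew)^2\le\mathbb E[w^2\kappa]\,\mathbb E[1/\kappa]$, with equality at $w_0$. ∎

*Proof of Lemma 2.2.* The equation for $u$ has a unique root, which lies in $[\mu_b,\max_a\mu_a]$. It is the first-order condition for the convex problem defining $I(P_x,b)$. The numbers $\rho_a-\pi_a$ sum to zero and are nonnegative for $a\ne b$. Therefore
$$w\sum_a(\rho_a-\pi_a)\mu_a=w\sum_a(\rho_a-\pi_a)(\mu_a-u)\le\sum_a\frac{w|\rho_a-\pi_a|}{\sqrt{p_a}}\,\sqrt{p_a}\,\delta_a(u).$$
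Take expectations and apply the Cauchy–Schwarz inequality. At $(w_\pi,\rho_\pi)$, the product $w(\rho_a-\pi_a)$ equals $p_a\delta_a$ for $a\ne b$ and $-p_b\delta_b$ for $a=b$. Substitution gives the equalities. ∎

*Proof of Lemma 2.3.* With $b$ and $u$ as in Lemma 2.2, put $\lambda_a=\delta_a/\sigma_a^2$ for $a\ne b$ and $\lambda_b=-\delta_b/\sigma_b^2$. Then $|\lambda_a|\le\eta$ and $I(P_x,b)=\sum_a\phi_a\lambda_a^2\sigma_a^2\le\eta^2/4$.

(i) Note that $u<1$, because variances are positive. For $0<s<1-\eta$, let $\lambda_a'=\lambda_a-s(1-u)\mathbb I[a=b]$. Define $\mathbb Q$ by multiplying each conditional outcome law by the density $1-\lambda'_a(y-\mu_a)$. Action $b$ now has mean above $u$, and every other action has mean at most $u$. So Lemma A.1 applies.

For $|z|\le1$, the power series gives $(1+z)\log(1+z)-z\le(1+|z|)z^2/2$. Hence
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{1+\eta+s}2\,\mathbb E\sum_a\phi_a\lambda_a'^2\sigma_a^2 .$$
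Let $s\to0$. For binary $Y$ and any $\eta$, the same formula defines a law for all $s\in(0,1)$, because the new means lie in $[0,1]$. In that case use $(1+z)\log(1+z)-z\le z^2$ for $z\ge-1$.

(ii) Here $-\psi=I(P_X,\pi(X))+\lambda_A(Y-\mu_A)$ is bounded. Under an alternative, the mean of $\psi$ is that law's $R(\pi;w_\pi,\rho_\pi)$, since the propensities are unchanged. This is nonnegative if $\pi$ is optimal, so Chebyshev's inequality gives the first claim.

Under $\mathbb P$, the variable $-\psi$ has mean $I(\pi)$ and variance at most $(1+\eta^2/4)I(\pi)$. It lies within $\eta+\eta^2/4$ of its mean. Bernstein's inequality gives an exponent of at least
$$\frac{I(\pi)}{2(1+\eta^2/4)+\frac23(\eta+\eta^2/4)}\ge\frac{I(\pi)}{2+2\eta}.\qquad∎$$

*Proof of Lemma 3.2.* Fix $Q\in\mathcal K_b$, and assume $\mathrm{KL}(F\|P)$ and $\mathrm{KL}(F\|Q)$ are finite. Write $F_a,P_a,Q_a$ for the conditional outcome laws. For an action of probability zero under $P$ or $Q$, use the point mass at that law's witnessing level $t$. The means $\mu_a$ of $P_a$ are then maximal at $a^*$, and the means $\nu_a$ of $Q_a$ are maximal at $b$.

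Let $u$ be the point of $[\mu_b,\mu_{a^*}]$ nearest to $\nu_b$. Put $u_b=u$, and $u_a=\min(\mu_a,u)$ for $a\ne b$. Then $|\mu_a-u_a|=\delta_a(u)$. Each $u_a$ lies weakly between $\mu_a$ and $\nu_a$:

- If $u_b\ne\mu_b$, then $\mu_b<u\le\nu_b$.
- If $a\ne b$ and $u_a\ne\mu_a$, then $u<\mu_{a^*}$, so $\nu_a\le\nu_b\le u<\mu_a$.

Lemma A.2 therefore supplies laws $W_a$ with means $(\mu_a+u_a)/2$. Both $\mu_a$ and $u_a$ are maximal at $a^*$. So the law $W$ with conditionals $W_a$ and with the action probabilities $q_a$ of $F$ belongs to $\mathcal K_{a^*}$.

Write $\ell_a=\ell(\delta_a(u),\sigma_a^2)$. The chain rule, Lemma A.2 and Jensen's inequality give, in turn,
$$\begin{aligned}
\mathrm{KL}(F\|P)+\mathrm{KL}(F\|Q)&\ge\sum_aq_a\Big(\log\frac{q_a}{\phi_a}+\mathrm{KL}(F_a\|P_a)+\mathrm{KL}(F_a\|Q_a)\Big)\\
&\ge\mathrm{KL}(F\|W)+\sum_aq_a\log\frac{q_a}{\phi_a(1-\ell_a)}\\
&\ge\Phi(F,a^*)-\log\Big(1-\sum_a\phi_a\ell_a\Big).
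\end{aligned}$$
Since $\sum_a\phi_a\ell_a\ge J(P,b)$, taking the infimum over $Q$ completes the proof. ∎

*Proof of Theorem 3.1.*

**Step 1: a perturbed inequality.** Let $P'\in\mathcal K_{a^*}$, let $P$ be arbitrary, and put $d=d(P,P')$. Take $P''\in\mathcal K_{a^*}$ from Lemma A.3(ii). Then $\mathrm{KL}(F\|P)\ge\mathrm{KL}(F\|P'')-3\sqrt d$. The total variation norm of $P-P''$ is at most $6\sqrt d$, so $d(P',P'')\le d+18\sqrt d\le21\sqrt d$.

Apply Lemma 3.2 to $P''$, and then Lemma A.3(i). Since $-\log(1-z)$ is 2-Lipschitz on $[0,1/2]$,
$$\mathrm{KL}(F\|P)+\Phi(F,b)-\Phi(F,a^*)\ge-\log(1-J(P',b))-300\sqrt d.\tag{3}$$

**Step 2: summing over the sample.** Let $O_i$ be the $i$th action and rounded outcome, and let $\tilde P_i$ be its law given $X_i$. For a cell $c$ with $n_c>0$ observations, let $\bar P_c=n_c^{-1}\sum_{i\in c}\tilde P_i$, and let $\hat P_c$ be the empirical law. Put
$$\Lambda=\sum_cn_c\,\mathrm{KL}(\hat P_c\|\bar P_c),\qquad d_i=d(\bar P_c,P_{X_i})\ \ (i\in c),\qquad \bar e=\frac1n\sum_ie_n(X_i).$$
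Rounding moves $M$ by at most $3/L_n$. The triangle inequality through the population cell average then gives
$$\frac1n\sum_id_i\le2\bar e+3/L_n.\tag{4}$$

For each $i\in c$, apply (3) with $F=\hat P_c$, $P=\bar P_c$, $P'=P_{X_i}$, $a^*=\pi^*(X_i)$ and $b=\hat\pi(X_i)$. By (1), the cost differences sum to at most $n\tau_n$. Let $r_\pi(x)=1-J(P_x,\pi(x))$. Summing over $i$, and using (4) and the concavity of the square root, we get
$$1\le\exp\Big(\Lambda+n\tau_n+300\,n\sqrt{2\bar e+3/L_n}\Big)\prod_ir_{\hat\pi}(X_i).\tag{5}$$

**Step 3: counting types.** Condition on $X_{1:n}$. In one cell,
$$e^{n_c\mathrm{KL}(\hat P_c\|\bar P_c)}=\prod_{i\in c}\frac{\hat P_c(O_i)}{\bar P_c(O_i)}\le\sum_F\prod_{i\in c}\frac{F(O_i)}{\bar P_c(O_i)},$$
where $F$ ranges over the at most $(n+1)^{m(L_n+1)}$ possible empirical laws. For fixed $F$ the factors are independent, and their expectations average to at most one by the definition of $\bar P_c$. By the arithmetic–geometric mean inequality, each product has expectation at most one. The cells are conditionally independent, so
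$$\mathbb E[e^\Lambda\mid X_{1:n}]\le(n+1)^{k_nm(L_n+1)}=e^{o(n)}.\tag{6}$$

**Step 4: conclusion.** Fix $s>0$. By (5) and (6),
$$\mathbb P(\hat\pi\in\mathcal S)\le\mathbb P(\bar e>s)+e^{300n\sqrt{2s}+o(n)}\,\mathbb E\sup_{\pi\in\mathcal S}\prod_ir_\pi(X_i).$$
By Lemma A.4, the last expectation is at most $e^{o(n)}(1-\inf_{\mathcal S}J)^n$.

Since $0\le e_n\le6$, every $\lambda>0$ satisfies
$$\mathbb P(\bar e>s)\le e^{-\lambda ns}\big(1+e^{6\lambda}\mathbb Ee_n(X)\big)^n.$$
As $\mathbb Ee_n(X)\to0$ and $\lambda$ is arbitrary, this event has infinite exponent. Hence $\mathcal E(\hat\pi\in\mathcal S)\ge\inf_{\mathcal S}J-300\sqrt{2s}$. Let $s\to0$.

In the discrete case all $d_i=0$, so (5) holds without the square-root term. Combine it with (6) and $\mathbb E\prod_ir_\pi(X_i)=(1-J(\pi))^n$. ∎

*Proof of Theorem 3.3.* For $x\in D$, set
$$h(\pi(x)\mid x)=c_0\,\phi(\pi'(x)\mid x),\qquad h(\pi'(x)\mid x)=-c_0\,\phi(\pi(x)\mid x),$$
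and let $h=0$ otherwise. Choose $c_0>0$ so that $\mathbb E\sum_a\phi_ah_a^2=1$. Define $h'$ on $D'$ in the same way, with $\pi$ and $\pi'$ exchanged.

Let $\mu^s(a\mid x)=1/2-\sqrt s$ if $x\in D\cup D'$ and $a\notin\{\pi(x),\pi'(x)\}$, and let $\mu^s=1/2$ otherwise. For small $s>0$, let $\mathbb P_s$, $\mathbb P'_s$ and $\mathbb Q_s$ have binary outcomes with respective means
$$\mu^s+sh,\qquad\mu^s+sh',\qquad\mu^s+s(h+h')/2 .$$
Then $\pi$ is optimal under $\mathbb P_s$ and $\pi'$ is optimal under $\mathbb P'_s$. Under both laws, $\eta=O(\sqrt s)$ uniformly over policies.

Bernoulli laws with means $z,z'\to1/2$ have divergence $(2+o(1))(z-z')^2$. Since $h$ and $h'$ have disjoint supports, $\mathrm{KL}(\mathbb Q_s\|\mathbb P_s)$ and $\mathrm{KL}(\mathbb Q_s\|\mathbb P'_s)$ both equal $(1+o(1))s^2$.

Let $\mathcal S$ contain the policies that differ from $\pi$ throughout $D$. Let $\mathcal S'$ contain those that differ from $\pi'$ throughout $D'$. Fix $x\in D$ and work under $\mathbb P_s$.

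- For $b=\pi'(x)$, the denominators in $J$ tend to one, and $\sum_a\phi_a\delta_a^2(u)$ is minimized at $u=1/2$. So $J(P_x,b)/s^2\to\sum_a\phi_ah_a^2$.
- For $b\notin\{\pi(x),\pi'(x)\}$, the gap is at least $\sqrt s$. So $J(P_x,b)/s^2\to\infty$.

We have $\inf_{\mathcal S}J\ge\mathbb E[\mathbb I[X\in D]\min_{b\ne\pi(X)}J(P_X,b)]$. Fatou's lemma therefore gives $\inf_{\mathcal S}J\ge(1-o(1))s^2$. The same holds for $\mathcal S'$ under $\mathbb P'_s$.

Because $\mathcal S\cup\mathcal S'=\Pi_0$, one of these sets contains $\hat\pi$ with $\mathbb Q_s$-probability at least $1/2$ for infinitely many $n$. By Lemma A.1, its exponent under the corresponding law is at most $(1+o(1))s^2$. Take $s$ small. ∎

*Proof of Lemma 3.4.* Assume $\Omega(w,\rho)$ and $B_w$ are finite, since otherwise the bound is zero. Fix $\pi$. Where $b=\pi(x)$ differs from $a^*=\pi^*(x)$, take a minimizer $u\in[\mu_b,\mu_{a^*}]$ in $J(P_x,b)$. Then $\Delta_b=\delta_b+\delta_{a^*}$, and
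$$w\delta_a=\sqrt{\phi_a\ell(\delta_a,\sigma_a^2)}\,\sqrt{w^2(4\sigma_a^2+2\delta_a)/\phi_a}.$$
Sum over $a\in\{b,a^*\}$, integrate over these $x$, and apply the Cauchy–Schwarz inequality:
$$\operatorname{Reg}(\pi;w)^2\le J(\pi)\big(4\,\Omega_\pi(w,\pi^*)+2B_w\operatorname{Reg}(\pi;w)\big).$$
The triangle inequality through $\rho$ gives $\Omega_\pi(w,\pi^*)\le4\Omega(w,\rho)$. The map $z\mapsto z^2/(16\Omega+2B_wz)$ is increasing, so Theorem 3.1 gives the first claim. Taking $\epsilon=\gamma(w)$ gives the second. ∎

*Proof of Lemma 3.5.* Fix $i\in c$ and put $b=\tilde\pi(X_i)$. Mix $P_{X_i}$, in proportions $1:\Delta_b$, with the law that has the same propensities and $Y=\mathbb I[A=b]$. The mixture lies in $\mathcal K_b$ and is within distance $d_i+6\Delta_b$ of $\bar P_c$. Lemma A.3(ii) then gives
$$\Phi(\hat P_c,b)\le\mathrm{KL}(\hat P_c\|\bar P_c)+3\sqrt{d_i+6\Delta_b}.$$
Averaging over $i$ and using (4),
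$$\hat C_n(\tilde\pi)\le\frac\Lambda n+3\Big(2\bar e+\frac3{L_n}+\frac6n\sum_i\Delta_{\tilde\pi(X_i)}\Big)^{1/2}.$$
By (6) and Jensen's inequality, $\mathbb E\Lambda=o(n\tau_n)$. So the right side is $o_p(\tau_n)$. Since $\hat C_n\ge0$, the claim follows. ∎

*Proof of Lemma 4.1.* Here $\sigma^2\equiv1/16$, and $\ell$ is convex and increasing in $\delta$. Let $\pi$ be "always 2." In (i), $J(\pi)=\ell(1/4,1/16)/k=1/(12k)$. In (ii), keeping only actions 2 and 3 gives $J(\pi)\ge(1-s)\,\ell(1/8,1/16)=(1-s)/32$. Theorem 3.1 gives the lower bounds.

Ordinary retargeting errs when the average score of "always 1" minus that of "always 2" is negative. By Lemma A.1, its exponent is at most $\mathrm{KL}(\mathbb Q\|\mathbb P)$ for any $\mathbb Q$ under which this difference has negative mean.

(i) The difference is $w(X)(\mathbb I[X=x_0]+S')/2$, where $S'$ is a uniform sign independent of $X$. Let $x_0$ minimize $w$, and tilt $S'$ to have mean $-2/k$. The mean becomes $(w(x_0)-2\mathbb Ew)/(2k)<0$, and the divergence is at most $4/k^2$.

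(ii) The difference is a positive multiple of
$$\tfrac12+\tfrac S4\big(\mathbb I[A=1]/s-\mathbb I[A=2]/\phi_2\big).$$
Give $\{A=1,S=-1\}$ probability $3s$ and $\{A=1,S=1\}$ probability zero, and keep the law given $A\ne1$. The displayed variable now has mean $-1/4$, and the divergence is at most $3s\log6\le6s$. ∎

*Proof of Lemma 4.2.* The policy $\pi_{\theta^*+v}$ differs from $\pi_{\theta^*}$ when $r$ lies between $0$ and $v^\top Z$. Integrating over $r$ gives
$$I(\pi_{\theta^*+v})=\tfrac13\mathbb E[g(Z)|v^\top Z|^3]+o(\|v\|^3),\qquad \eta(\pi_{\theta^*+v})=O(\|v\|).$$
The disagreement region grows along rays from $\theta^*$, so $J$ is nondecreasing along them. By (2),
$$\inf_{\|v\|>\epsilon}J(\pi_{\theta^*+v})\ge\inf_{\|v\|=\epsilon}J(\pi_{\theta^*+v})=(H/4+o(1))\,\epsilon^3 .$$
Theorem 3.1 gives the first claim. For the second, apply Lemma 2.3(i) at $\theta^*+\epsilon(1+\epsilon)v$, where the unit vector $v$ attains the minimum defining $H$. ∎
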